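\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\def\bm{\boldsymbol}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Regularity Thresholds for Censored Flow Matching\\ with Multiple Event Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censored flow matching (CFM) generates an event time by solving an ordinary differential equation (ODE). For a scalar event time, \citet{tan} proved that continuity, positivity and tail conditions keep this ODE uniquely solvable at every iteration. We determine how far this guarantee extends to $m$ event times. We work at the population level with exact imputation. The base and target are sampled independently, and their densities are strictly positive on $[0,1]^m$ and H\"older continuous with exponents $\alpha,\beta\in(0,1]$. For every $m\ge2$, unique solvability on the open cube is guaranteed if and only if $\alpha+\beta\ge1$. For $m\ge3$ and $\alpha+\beta<1/2$, generation itself can fail. We construct densities, arbitrarily close to uniform, for which every measurable deterministic choice of solutions of the exact flow-matching ODE misses the target by an absolute constant in total variation. The exponent $1/2$ is sharp, since an exact generator always exists when $\alpha+\beta>1/2$. Both counterexamples use a non-Lipschitz base density. They arise after one CFM update from a uniquely solvable flow, and they also apply to flow matching without censoring.
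\end{abstract}

\noindent{\it Keywords:} Flow matching, H\"older regularity, multivariate survival analysis, ordinary differential equation, rectified flow

\section{Introduction}

Clinical studies often record several event times for each subject, such as the times to rejection, infection and graft failure after a transplant. A useful synthetic dataset has to reproduce their joint distribution. Flow matching \citep{liu,lipman} is a natural tool for this task. It fits a vector field by least squares and generates data by following the field from a base sample. This mechanism presupposes that the fitted ODE assigns one trajectory to each base sample.

Analyses of flow matching usually assume this property or derive it from smoothness. \citet{tan} obtained it under much weaker conditions. Their censored flow matching (CFM) algorithm alternates between imputing censored times and refitting the field. Their Theorem~2 shows that, for one event time, each exact update has a unique global flow, although the base and event-time densities are only required to be continuous, together with positivity and tail conditions. The result allows each fitted flow to be used in the next imputation, and it underlies their identification of CFM with an expectation--maximization (EM) algorithm.

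The loss and the EM update make sense in any dimension, so one may ask whether the same theorem holds for $m$ event times. We show that it does not, and we find the regularity needed to restore it. Suppose that the base and target densities are strictly positive on $[0,1]^m$, with H\"older exponents $\alpha,\beta\in(0,1]$. The answer depends on the sum $\alpha+\beta$, and there are two thresholds.

The first threshold concerns uniqueness. If $\alpha+\beta\ge1$, every exact update has a unique global flow on the open cube (Theorem~\ref{th:unique}). For example, two densities with exponent $1/2$ suffice. If $\alpha+\beta<1$, a single update can destroy uniqueness, already for $m=2$ (Theorem~\ref{th:branch}).

The second threshold concerns generation. A few branching trajectories would be harmless if one could choose among them and still obtain the target law. For $m\ge3$ and $\alpha+\beta<1/2$, we construct an example in which no deterministic choice works (Theorem~\ref{th:fail}). Its base and target are arbitrarily close, so returning the base sample unchanged is almost exact. Following the exact minimizer of the loss instead incurs a total variation error bounded below by an absolute constant. No such example exists when $\alpha+\beta>1/2$ (Theorem~\ref{th:exist}).

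\subsection{Related Literature}

Three lines of work bear on these results.

\paragraph*{Well-posedness of Flow Matching.}
\citet{liu} include unique solvability in the definition of a rectifiable coupling. \citet{hertrich} prove rectifiability under smoothness conditions and exhibit dependent couplings that are not rectifiable. \citet{mena} study existence, uniqueness and regularity for the independent coupling, including on bounded convex supports, under conditions imposed on each density separately. Our positive results let the two densities share the required regularity. Our counterexamples use the independent coupling, which is the one used in CFM, and densities bounded above and below. We know of no earlier example of this kind in which the ODE cannot generate the target.

\paragraph*{ODEs with Rough Fields.}
Flows defined almost everywhere go back to \citet{diperna}. Our proof of Theorem~\ref{th:exist} combines the maximal-function method of \citet{crippa} with a bilinear form of the half-derivative gain in velocity averaging \citep{golse}. The loss of injectivity through mixing at infinitely many scales is due to \citet{aizenman} and \citet{depauw}. H\"older constructions using alternating shears appear in \citet{drivas} and \citet{colombo}, and \citet{pappalettera} gives a divergence-free H\"older field with no measure-preserving selection of solutions. We borrow this mixing mechanism. In those works the field can be prescribed freely. Here the field at all times is determined by two fixed densities, and the main task is to encode the shears in them.

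\paragraph*{Generation from Incomplete Data.}
\citet{modi} and \citet{kholkin} analyze iterative refitting of generative models from corrupted or missing observations, and \citet{khan} study flow matching with completed data. Our question concerns a step shared by flow-based methods of this type: whether the exactly fitted ODE generates the completed-data distribution.

\subsection{Organization}

Section~\ref{sec:set} formulates CFM for several event times. Section~\ref{sec:unique} gives the threshold for uniqueness, and Section~\ref{sec:gen} gives the threshold for generation. Section~\ref{sec:dis} discusses the scope of the results. All proofs are in the Supplementary Materials that follow it.

\section{Generation of Multiple Event Times}\label{sec:set}

Write $K=[0,1]^m$ and $K^\circ=(0,1)^m$. For $\alpha\in(0,1]$, let $\mathcal H^\alpha$ be the space of functions on $K$ with
\[
\|a\|_{\mathcal H^\alpha}=\sup|a|+\sup_{x\ne y}\frac{|a(x)-a(y)|}{|x-y|^\alpha}<\infty,
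\]
and let $\mathcal D^\alpha$ be the set of strictly positive probability densities in $\mathcal H^\alpha$. Functions on $K$ are extended by zero, and $\bm 1$ denotes the uniform density. The exponents $\alpha,\beta$ always lie in $(0,1]$. We write $\Psi_\#p$ for the law of $\Psi(Z)$ when $Z\sim p$, $\operatorname{TV}$ for total variation distance, and $|E|$ for the volume of a set. Covariates are held fixed and suppressed, so $x$ denotes the state of the ODE.

\subsection{The Flow-Matching Field}

Let $Z\sim p$ and $T\sim q$ be independent, and put $T_u=(1-u)Z+uT$. The flow-matching loss is $\int_0^1\mathbb E|v(u,T_u)-(T-Z)|^2\dd u$. For bounded, compactly supported $a,b$, define
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho[a,b](u,x)&=\int a(x-uw)\,b(x+(1-u)w)\dd w,\\
j[a,b](u,x)&=\int w\,a(x-uw)\,b(x+(1-u)w)\dd w.
\end{aligned}
\end{equation}
Then $\rho[p,q](u,\cdot)$ is the density of $T_u$, and the loss is minimized by
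\[
v[p,q](u,x)=\mathbb E(T-Z\mid T_u=x)=\frac{j[p,q](u,x)}{\rho[p,q](u,x)}.
\]
If $p$ and $q$ are continuous and positive on $K$, dominated convergence shows that $\rho$ and $j$ are continuous on $[0,1]\times K^\circ$. There $\rho$ is positive and bounded, and each coordinate of $v[p,q]$ is at most one in absolute value. We always use this continuous version of the minimizer.

A \emph{solution} is a continuously differentiable curve $x:[0,1]\to K^\circ$ with
\begin{equation}\label{eq:ode}
x'(u)=v[p,q](u,x(u)).
\end{equation}
At least one solution passes through every point of $[0,1]\times K^\circ$; see Lemma~\ref{lem:conf}. As in \citet{tan}, we say that the field \emph{generates a unique global flow} if exactly one does. An \emph{ODE generator} is a Borel map $\Psi$ such that, for almost every $z$, some solution has $x(0)=z$ and $x(1)=\Psi(z)$.

\subsection{The Censored Update}

Let the event-time vector $\bm T$ have density $f$, and let $\bm C$ be an independent censoring vector. We observe $Y_i=\min(T_i,C_i)$ and $\Delta_i=\mathbb I(T_i\le C_i)$ for $i=1,\ldots,m$. Given a working density $q^{(k)}$, draw the censored coordinates from their conditional law under $q^{(k)}$, given the observation. We grant the algorithm an exact sampler for this step. Let $q^{(k+1)}$ be the density of the completed vector. The CFM loss is the flow-matching loss for that vector, so the population update is
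\[
v^{(k+1)}=v[p,q^{(k+1)}],\qquad\text{starting from } v^{(0)}=v[p,q^{(0)}].
\]

\begin{Assumption}\label{as}
The model satisfies the following conditions.
\begin{itemize}
\item[(a)] The base density $p$ belongs to $\mathcal D^\alpha$.
\item[(b)] The true density $f$ and the initial density $q^{(0)}$ belong to $\mathcal D^\beta$.
\item[(c)] The law of each $C_i$ has a bounded density on $[0,1]$, with any remaining mass in $(1,\infty]$.
\end{itemize}
\end{Assumption}

Condition~(c) allows coordinates that are never censored. The setting therefore includes one event time generated jointly with $m-1$ continuous covariates.

\begin{Proposition}[Targets of the CFM Update]\label{pr}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumption~\ref{as}, $q^{(k)}\in\mathcal D^\beta$ for every $k$.
\item[(b)] Fix a censoring law satisfying Assumption~\ref{as}(c). Apply it with probability $\pi$, and otherwise leave the subject uncensored. If $\pi>0$ is small enough, then for every density $q$ with $\|q-\bm1\|_{\mathcal H^\beta}\le1/4$ there is an $f\in\mathcal D^\beta$ for which $q^{(0)}=\bm1$ gives $q^{(1)}=q$.
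\end{itemize}
\end{Proposition}

Proposition~\ref{pr} reduces our questions about CFM to questions about a pair $(p,q)$. Imputation preserves the H\"older class, and it can produce any nearly uniform member of that class.

\section{Regularity Preservation Beyond One Dimension}\label{sec:unique}

We first give a condition under which the scalar guarantee carries over.

\begin{Theorem}[Regularity Preservation]\label{th:unique}
Let $m\ge1$ and $\alpha+\beta\ge1$. For all $p\in\mathcal D^\alpha$ and $q\in\mathcal D^\beta$, the field $v[p,q]$ generates a unique global flow. Its terminal map is a homeomorphism of $K^\circ$ that transports $p$ to $q$. In particular, under Assumption~\ref{as}, every $v^{(k)}$ generates a unique global flow with terminal density $q^{(k)}\in\mathcal D^\beta$.
\end{Theorem}

The exponents add because $\rho$ and $j$ are built from convolutions of rescaled copies of the two densities. At $\alpha+\beta=1$ this gives a log-Lipschitz field, which is enough for uniqueness. The next result shows that the condition cannot be weakened.

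\begin{Theorem}[Loss of Uniqueness]\label{th:branch}
Let $m\ge2$, $\alpha+\beta<1$ and $\varepsilon>0$. There are $p\in\mathcal D^\alpha$ and $q\in\mathcal D^\beta$ with
\begin{equation}\label{eq:near}
\|p-\bm1\|_{\mathcal H^\alpha}+\|q-\bm1\|_{\mathcal H^\beta}\le\varepsilon
\end{equation}
for which uniqueness in \eqref{eq:ode} fails, both forward and backward in time, at points of $(0,1)\times K^\circ$.
\end{Theorem}

To place this example inside CFM, take $\varepsilon\le1/4$ and the model of Proposition~\ref{pr}(b). The initial field $v^{(0)}=v[p,\bm1]$ generates a unique global flow by Theorem~\ref{th:unique}, because $\bm1\in\mathcal D^1$. The next field $v^{(1)}=v[p,q]$ does not. Hence, for $m\ge2$, CFM preserves uniqueness in every model satisfying Assumption~\ref{as} exactly when $\alpha+\beta\ge1$.

\begin{Remark}[The Scalar Case]\label{re}
For $m=1$, the distribution function $F_u$ of $T_u$ satisfies $\partial_xF_u=\rho>0$ and $\partial_uF_u=-j$. Every solution therefore keeps $F_u(x(u))$ constant, and this determines it. For this reason the theorem of \citet{tan} needs no H\"older condition.
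\end{Remark}

\section{Generation Without a Unique Flow}\label{sec:gen}

For data generation, it would suffice to find one ODE generator with the correct output law. The next theorem shows that even this can be impossible.

\begin{Theorem}[Failure of Every ODE Generator]\label{th:fail}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge3$, $\alpha+\beta<1/2$ and $\varepsilon>0$. There are $p\in\mathcal D^\alpha$ and $q\in\mathcal D^\beta$ satisfying \eqref{eq:near} such that:
\begin{itemize}
\item[(a)] every point of a set of $p$-probability at least $c_0$ starts, at $u=0$, two solutions with different terminal values;
\item[(b)] every ODE generator $\Psi$ satisfies $\operatorname{TV}(\Psi_\#p,q)\ge c_0$.
\end{itemize}
\end{Theorem}

Part~(b) places no condition on the intermediate laws of the chosen solutions. By Proposition~\ref{pr}(b), this example also occurs at the first CFM update. The EM update $q^{(1)}$ is then well defined, but no ODE generator for $v^{(1)}$ produces it. Thus the identification of CFM with an M-step \citep[Theorem~3]{tan} does not extend to three event times under continuity and positivity alone.

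The construction explains the exponent. A perturbation $\lambda^{-\alpha}\cos(\lambda\log z)$ of the base interacts with a perturbation $\lambda^{-\beta}\cos(\lambda\log t)$ of the target. By stationary phase, they produce a wave of frequency $\lambda$ and amplitude $\lambda^{-1/2-\alpha-\beta}$. The logarithmic phase makes this wave move with the unperturbed flow, so its effect accumulates over time. We use a second coordinate to convert the wave into an exact shear, with strain of order $\lambda^{1/2-\alpha-\beta}$, and a third to switch successive shears on and off. For $\alpha+\beta>1/2$ the strain tends to zero, and the next result shows that no other construction succeeds either.

\begin{Theorem}[Almost Everywhere Generation]\label{th:exist}
Let $m\ge1$, $\alpha+\beta>1/2$, $p\in\mathcal D^\alpha$ and $q\in\mathcal D^\beta$. There is an ODE generator $\Psi$ with $\Psi_\#p=q$ that is injective outside a null set.
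\end{Theorem}

For $m\ge2$ and $1/2<\alpha+\beta<1$, the two properties therefore separate. The field may have no unique global flow, yet it still provides an exact generator that can be inverted almost surely.

\section{Discussion}\label{sec:dis}

We have located the limits of the regularity theorem for CFM on the H\"older scale. With two or more event times, a unique flow is guaranteed exactly when the base and target have one derivative between them. With three or more, the threshold for exact deterministic generation is half a derivative. Since the analyst chooses the base, Theorem~\ref{th:unique} also gives a remedy. A positive Lipschitz base, such as a product of truncated exponential densities, works for every positive H\"older target. The counterexamples are relevant when the base is rough, as may happen when it is itself a data distribution.

Our results concern the exact population field. They give no lower bound for a smoothed or neural approximation of that field, and the error in Theorem~\ref{th:fail} is measured in total variation rather than Wasserstein distance. Determinism also matters: a randomized choice among solutions can always reproduce the target, by the superposition principle stated below. We leave open whether an exact ODE generator always exists when $m\ge2$ and $\alpha+\beta=1/2$, or when $m=2$ and $\alpha+\beta<1/2$.

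\appendix
\section*{Supplementary Materials}

The letters $c,C$ denote positive constants that may change between occurrences. We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Osgood's criterion.} A continuous field whose spatial modulus is locally at most $L(u)|h|\log(1/|h|)$, with $L$ integrable, has unique solutions in both time directions.
\item[(F2)] \emph{Superposition} \citep[Theorem~8.2.1]{ags}. If a weakly continuous curve of probability measures solves $\partial_u\rho+\operatorname{div}(\rho v)=0$ for a bounded Borel field $v$, then some random integral curve of $v$ has these one-time laws. The pair $\rho[p,q]$, $v[p,q]$ solves this equation, as one sees by differentiating $\mathbb E\phi(T_u)$. Where $v$ is locally Lipschitz in space, its flow preserves $\rho$-mass.
\item[(F3)] \emph{Oscillatory integrals} \citep[Chapter~VIII]{stein}. Let $\chi$ be smooth and compactly supported. If the smooth phase $\theta$ has no critical point on the support, then $\int\chi e^{i\lambda\theta}=O(\lambda^{-A})$ for every $A$. The bound is uniform given bounds on the support, on the derivatives of $\chi$ and $\theta$, and on $1/|\nabla\theta|$. In one dimension, a single nondegenerate critical point at which $\chi\ne0$ gives $|\int\chi e^{i\lambda\theta}|\asymp\lambda^{-1/2}$ as $\lambda\to\infty$.
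\item[(F4)] \emph{Pointwise Sobolev inequality} \citep{hajlasz}. For continuous $g\in H^1(\mathbb R^m)$, a constant multiple $G$ of the maximal function of $|\nabla g|$ satisfies $\|G\|_2\le C\|\nabla g\|_2$ and $|g(x)-g(y)|\le|x-y|\{G(x)+G(y)\}$.
\end{itemize}

Write $D_ha=a(\cdot+h)-a$. A function $a\in\mathcal H^\alpha$, extended by zero, satisfies
\begin{equation}\label{eq:diff}
\|D_ha\|_{r}\le C|h|^{\min(\alpha,1/r)},\qquad 1\le r<\infty,
\end{equation}
because the jump at $\partial K$ affects a set of volume $O(|h|)$. Put $a_s=s^{-m}a(\cdot/s)$. For $0<u<1$,
\begin{equation}\label{eq:conv}
\rho[a,b](u,\cdot)=a_{1-u}*b_u,\qquad j_i[a,b]=\rho[a,t_ib]-\rho[z_ia,b],
\end{equation}
where $z_ia$ and $t_ib$ denote multiplication by the $i$th coordinate.

\section{Proof of Proposition~\ref{pr}}

For a censoring value $\bm c$, let $\mathcal M_{\bm c}g(t)$ be the average of $g$ over the coordinates $i$ with $t_i>c_i$, each ranging over $(c_i,1]$, with the other coordinates fixed. Conditioning on $\bm C$ gives
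\begin{equation}\label{eq:em}
q^{(k+1)}(t)=q^{(k)}(t)\,\mathbb E\left\{\frac{\mathcal M_{\bm C}f(t)}{\mathcal M_{\bm C}q^{(k)}(t)}\right\}.
\end{equation}
The function $\mathcal M_{\bm c}g$ lies between $\min g$ and $\max g$. If $t$ and $t'$ have the same censored coordinates under $\bm c$, then
\[
|\mathcal M_{\bm c}g(t)-\mathcal M_{\bm c}g(t')|\le\|g\|_{\mathcal H^\beta}|t-t'|^\beta.
\]
By Assumption~\ref{as}(c), their censored coordinates differ with probability at most $C|t-t'|$. Hence the expectation in \eqref{eq:em} is positive and belongs to $\mathcal H^\beta$. Induction proves (a).

The same bounds show that $\mathcal M=\mathbb E\mathcal M_{\bm C}$ is a bounded operator on $\mathcal H^\beta$. It fixes $\bm1$ and preserves integrals. In the setting of (b), equation \eqref{eq:em} reads $q^{(1)}=\{\mathrm{Id}+\pi(\mathcal M-\mathrm{Id})\}f$. If $\pi\|\mathcal M-\mathrm{Id}\|\le1/2$, a Neumann series solves $q^{(1)}=q$, with $\int f=1$ and $\|f-\bm1\|_{\mathcal H^\beta}\le2\|q-\bm1\|_{\mathcal H^\beta}\le1/2$. Thus $f\in\mathcal D^\beta$. \qed

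\section{Proof of Theorem~\ref{th:unique}}

\begin{Lemma}[Confinement]\label{lem:conf}
Let $p,q$ be continuous and positive on $K$. Every local solution of \eqref{eq:ode} extends to $[0,1]$, and no solution can reach $\partial K$, even at $u=0$ or $u=1$.
\end{Lemma}

\begin{proof}
A solution on $[u_0,u_1)$ has a limit at $u_1$, since $|v_i|\le1$. By Peano's theorem, it suffices to show that the limit lies in $K^\circ$. For $0<u<1$, the law of $T$ given $T_u=x$ is at least a fixed multiple of the uniform law on a box. The $i$th side of this box lies in $[0,1]$ and has upper endpoint $\min(1,x_i/u)\ge x_i$. Hence $\mathbb E(T_i\mid T_u=x)\ge cx_i$.

Since $v_i=\{\mathbb E(T_i\mid T_u=x)-x_i\}/(1-u)$, the function $y=x_i/(1-u)$ satisfies $y'\ge cy/(1-u)$. This gives $x_i(u_1)>0$ when $u_1<1$. When $u_1=1$, it gives $y\to\infty$, and any $u$ with $y(u)>1$ yields $x_i(1)\ge x_i(u)-(1-u)>0$. Reflection handles the face $x_i=1$. Exchanging $p$ and $q$ reverses time.
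\end{proof}

\begin{Lemma}[Spatial Modulus]\label{lem:mod}
Let $a\in\mathcal H^\alpha$ and $b\in\mathcal H^\beta$ with $\alpha+\beta\ge1$, and let $g$ be $\rho[a,b]$ or $j_i[a,b]$. For each compact $E\subset K^\circ$ there are $h_0>0$ and $L\in L^1(0,1)$ such that
\[
|g(u,x+h)-g(u,x)|\le L(u)|h|\log(1/|h|),\qquad x\in E,\ |h|\le h_0,\ 0<u<1.
\]
If $a=\bm1$ or $b=\bm1$, then $g$ is Lipschitz in $x$, uniformly for $u$ in compact subsets of $(0,1)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:conv}, it suffices to prove the first claim for $g=\rho[a,b]$. Dividing the exponents by their sum, we may assume that $\alpha+\beta=1$, so that $\alpha,\beta<1$. We have
\[
D_h^2g=(D_ha_{1-u})*(D_hb_u).
\]
Take $u_0,h_0$ small relative to the distance from $E$ to $\partial K$. For $u\in[u_0,1-u_0]$, H\"older's inequality with exponents $1/\alpha,1/\beta$ and \eqref{eq:diff} give $|D_h^2g|\le C|h|$. For $u<u_0$ and $x\in E$, the convolution evaluates $a$ only inside $K$. Therefore
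\[
|D_h^2g|\le C|h|^\alpha\|D_{h/u}b\|_1\le C|h|u^{-\beta}.
\]
The other end is symmetric. Thus $|D_h^2g|\le C|h|u^{-\beta}(1-u)^{-\alpha}$ on $E$, with an integrable factor in $u$. Iterating $D_{2h}=2D_h+D_h^2$ gives
\[
D_hg=2^{-k}D_{2^kh}g-\sum_{l=0}^{k-1}2^{-l-1}D^2_{2^lh}g.
\]
Choose $2^k|h|\in(h_0/2,h_0]$ and use the boundedness of $g$ to obtain the first claim. The second follows from \eqref{eq:conv} and \eqref{eq:diff} with $r=1$, since $\bm1$ and $z_i\bm1$ belong to $\mathcal H^1$.
\end{proof}

On $[0,1]\times E$, the density $\rho[p,q]$ is bounded below, so $v[p,q]$ inherits the modulus of Lemma~\ref{lem:mod}. Lemma~\ref{lem:conf} and (F1) give a unique global flow. Uniqueness implies continuous dependence in both time directions, so the terminal map is a homeomorphism. Extend $v$ by zero outside $K^\circ$. The random curve in (F2) starts in $K^\circ$ almost surely and stays there by Lemma~\ref{lem:conf}. It therefore follows the flow, which must transport $p$ to $q$. Proposition~\ref{pr}(a) gives the statement about CFM. \qed

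\section{Proof of Theorem~\ref{th:branch}}

Additional uniform coordinates decouple in \eqref{eq:rho}, so we take $m=2$. After an affine change of variables, the square is $[-1,1]^2$. We express densities relative to its uniform law. Put $s=\alpha+\beta<1$ and
\[
W_\alpha(\theta)=\sum_{k\ge1}2^{-k\alpha}\cos(2^k\theta).
\]
This Weierstrass function is $\alpha$-H\"older, even and $\pi$-periodic, and it has mean zero.

\paragraph*{Step 1: The densities.}
Let $\chi$ be smooth, supported in $[0.1,0.32]$, and equal to one on $[0.12,0.31]$. Let $\varphi\ge0$ be smooth, nonzero, even in $t_2$, and supported in the disc of radius $0.1$ about $(1/2,0)$. Define
\[
a(z)=\chi(|z|)W_\alpha(\arg z),\qquad b(t)=\varphi(t)W_\beta(\arg t).
\]
For small real $y$, put
\[
\theta_y(t)=\arg(t_1-y,t_2),\qquad I(y)=\int t_1\,b(t)\,W_\alpha(\theta_y(t))\dd t.
\]
For small $\eta>0$, set $p=1+\eta a$ and $q=1-\eta b+\eta b_0$. Here $b_0$ is smooth, even in $t_2$, supported in $|t|\le0.1$, and satisfies
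\[
\int b_0=\int b,\qquad \int t_1b_0=\int t_1b+\eta I(0).
\]
It can be taken as a combination of two fixed functions with bounded coefficients. The function $a$ has zero integral and zero first moments. For small $\eta$, $p$ and $q$ are thus positive densities satisfying \eqref{eq:near}.

\paragraph*{Step 2: The field on an axis.}
Let $u\in[1/4,1/3]$ and $x=(x_1,0)$ with $|x_1|$ small, and put $z=(x-ut)/(1-u)$. Note that $u/(1-u)\in[1/3,1/2]$. As $t$ ranges over the square, $z$ stays in the square and covers the support of $a$. Moreover, $\chi(|z|)=1$ on the support of $b$, and $a(z)=0$ on the support of $b_0$. The moment conditions give
\[
\int t_1\,p(z)q(t)\dd t=\eta^2\{I(0)-I(x_1/u)\}.
\]
The corresponding integral with $t_2$ vanishes by symmetry. Hence $v_2(u,x)=0$ and
\begin{equation}\label{eq:axis}
(1-u)v_1(u,x)=\frac{\eta^2\{I(0)-I(x_1/u)\}}{\int p(z)q(t)\dd t}-x_1.
\end{equation}

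\paragraph*{Step 3: A cusp.}
Expand both series in $I(y)$. The resulting phases are $2^k\theta_y\pm2^l\theta_0$. Except when $k=l$ and the sign is negative, their gradients have size at least $c2^{\max(k,l)}$ on the support of $\varphi$, for small $y$. By (F3), each of these integrals has $y$-derivative $O(2^{-\max(k,l)})$, so their sum is Lipschitz in $y$. The remaining terms give
\[
I(0)-I(y)=\frac12\int t_1\varphi(t)\sum_{k\ge1}2^{-ks}\left[1-\cos\{2^k(\theta_y-\theta_0)\}\right]\dd t+O(|y|).
\]
All terms in the sum are nonnegative. Keeping one with $2^k|\theta_y-\theta_0|\in[1,2]$ bounds the sum below by $c|\theta_y-\theta_0|^s$. Since $|\theta_y-\theta_0|\asymp|yt_2|$ on the support of $\varphi$, and $s<1$, we obtain $I(0)-I(y)\ge c|y|^s$ for small $y$.

By \eqref{eq:axis}, $v(u,0)=0$ and $v_1(u,(x_1,0))\ge c|x_1|^s$ near zero. The constant curve is therefore a local solution. Solutions along the axis with $x_1(1/4)=1/n$ satisfy $x_1(u)^{1-s}\ge c(u-1/4)$ on a fixed short interval. By the Arzel\`a--Ascoli theorem, they have a limit that is a second solution leaving the origin at $u=1/4$. Starting from $x_1(1/3)=-1/n$ and running backward gives the other assertion. Lemma~\ref{lem:conf} extends these curves to $[0,1]$. \qed

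\section{Proof of Theorem~\ref{th:fail}}

It suffices to treat $m=3$. Additional uniform coordinates decouple and, by Remark~\ref{re}, return to their initial values at $u=1$. Both conclusions then follow by conditioning on those coordinates.

Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\kappa:=1/2+\alpha'+\beta'<1$, and put
\[
\lambda_n=\exp(\kappa^{-n}),\qquad\tau_n=10^{-n}.
\]
Then $\lambda_{n-1}=\lambda_n^\kappa$. All sums run over indices at least $N$, where $N$ is a large odd integer. Constants may depend on the exponents, but not on $n$ or $N$. We write $R$ and $J$ for the one-dimensional versions of $\rho$ and $j$.

\paragraph*{Step 1: The densities.}
Fix smooth functions $\chi,\psi$ supported in $(1/8,3/8)$, with $\chi=1$ on $[0.2,0.3]$, $\int\psi=0$ and $\int z\psi(z)\dd z=-1$. Let
\[
a_n(z)=\chi(z)\cos(\lambda_n\log z)-e_n(z).
\]
Here $e_n$ is a combination of two fixed smooth functions supported in $(1/8,3/8)$, chosen so that $\int a_n=\int za_n=0$. By (F3), its coefficients are $O(\lambda_n^{-A})$ for every $A$. Let $\gamma\ge0$ be smooth and positive exactly on $(1,1.1)$, and put $\gamma_n=\gamma(\cdot/\tau_n)$. Define
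\[
(A_n(z),B_n(t))=
\begin{cases}
(a_n(z_1)\psi(z_2),\ a_n(t_1)),&n\text{ odd},\\
(\psi(z_1)a_n(z_2),\ a_n(t_2)),&n\text{ even},
\end{cases}
\]
and, on $K$,
\begin{equation}\label{eq:pq}
\begin{aligned}
p(z)&=1+\sum_n40^n\lambda_n^{-\alpha'}A_n(z)\,\gamma_n(z_3-7/16),\\
q(t)&=1+\sum_n40^n\lambda_n^{-\beta'}B_n(t)\,\gamma_n(t_3-1/16).
\end{aligned}
\end{equation}
Every summand integrates to zero. The respective H\"older norms are at most $C40^n\lambda_n^{\alpha-\alpha'}$ and $C40^n\lambda_n^{\beta-\beta'}$. For large $N$, these are positive densities satisfying \eqref{eq:near}.

We expand $\rho[p,q]$ and $j[p,q]$ bilinearly. For tensor products, $\rho$ is a product of three factors $R$, and $j_i$ is the same product with $J$ in position $i$. Put
\[
r=x_3-\frac7{16}+\frac{3u}8,\qquad I_n=[\tau_n,1.1\tau_n].
\]
When the $n$th summand of $p$ is paired with the $k$th summand of $q$, the third factor of $\rho$ is $R[\gamma_n,\gamma_k](u,r)$. This pair contributes to $\rho$ or $j$ only if
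\begin{equation}\label{eq:supp}
r\in(1-u)I_n+uI_k.
\end{equation}
Outside the slab $0\le r\le1.1\tau_N$, we therefore have $\rho[p,q]=\rho[p,\bm1]+\rho[\bm1,q]-\rho[\bm1,\bm1]$, and likewise for $j$. By Lemma~\ref{lem:mod}, the field there satisfies (F1), and it is locally Lipschitz for $0<u<1$.

\paragraph*{Step 2: A tube that crosses the slab once.}
By Remark~\ref{re}, the field $v[\bm1,\bm1]$ has a solution whose three coordinates all equal
\[
\bar x(u)=
\begin{cases}
1/8+3u/8,&0\le u\le1/5,\\
\tfrac12\sqrt{u(1-u)},&1/5\le u\le4/5,\\
1/8+3(1-u)/8,&4/5\le u\le1.
\end{cases}
\]
Along this solution, $r<0$ for $u<1/2$ and $r>0$ for $u>1/2$. Let $\delta=10^{-3}$ and $u_\pm=1/2\pm\delta$. We call the region $u\in[u_-,u_+]$, $\max_i|x_i-1/4|\le\delta$ the \emph{window}. In it we use the coordinates
\[
\xi_i=\frac{x_i^2}{2u(1-u)},
\]
which equal $1/8$ along the reference solution.

As $N\to\infty$, $p$ and $q$ tend uniformly to one, so $v[p,q]$ tends uniformly to $v[\bm1,\bm1]$. The latter field has unique solutions. By the Arzel\`a--Ascoli theorem, solutions for $v[p,q]$ that are close enough to the reference solution at time $u_+$ stay uniformly close to it when $N$ is large. We can thus fix a closed cube $V=Q\times Q'$ in $\xi$-space, centered at $(1/8,1/8,1/8)$, with $Q$ a square and $Q'$ an interval, that has the following property for large $N$. Every solution lying in $V$ at time $u_+$ stays in the window during $[u_-,u_+]$, has $r<0$ on $[0,u_-]$, and has $r>1.1\tau_N$ on $[u_+,1]$. We take $V$ small enough that the concentric cube of twice the side also stays in the window. The choice of $V$ depends only on $v[\bm1,\bm1]$, so $c_0=|V|/8$ is an absolute constant.

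\paragraph*{Step 3: Exact shears in the window.}
Consider one coordinate $x$ in the window. Since $x<\min(u,1-u)$, the admissible values of $w$ form the interval $[-x/(1-u),x/u]$. Hence
\[
R_0:=R[\bm1,\bm1]=\frac{x}{u(1-u)},\qquad J_0:=J[\bm1,\bm1]=\frac{x^2(1-2u)}{2u^2(1-u)^2}.
\]
Over this interval, both $z=x-uw$ and $t=x+(1-u)w$ cover $[1/8,3/8]$. The moment conditions give
\begin{equation}\label{eq:cancel}
\begin{gathered}
R[a_n,\bm1]=J[a_n,\bm1]=R[\bm1,a_n]=J[\bm1,a_n]=0,\\
R[\psi,\bm1]=0,\qquad J[\psi,\bm1]=u^{-2}.
\end{gathered}
\end{equation}
By the first line, a summand in \eqref{eq:pq} contributes nothing when paired with $\bm1$ or with a summand of the opposite parity. By the second line, two odd summands contribute only to $j_2$, and two even summands contribute only to $j_1$. In particular, $\rho[p,q]=\rho[\bm1,\bm1]$ in the window, and $\rho\dd x=\mathrm d\xi$.

Write $\bar R=R/R_0$. Since $\xi_i'=R_0x_i'-J_0$, the ODE becomes
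\begin{equation}\label{eq:shear}
\xi_1'=\sum_{n,k\text{ even}}\omega_{nk}\bar R[a_n,a_k](u,x_2),\qquad
\xi_2'=\sum_{n,k\text{ odd}}\omega_{nk}\bar R[a_n,a_k](u,x_1),\qquad
\xi_3'=0,
\end{equation}
with uniformly bounded coefficients
\[
\omega_{nk}=40^{n+k}\lambda_n^{-\alpha'}\lambda_k^{-\beta'}\,\frac{R[\gamma_n,\gamma_k](u,r)}{u^2R_0(u,x_3)}\ge0.
\]
Fix $\xi_3\in Q'$. All estimates below are uniform in this value. Now $r$ and $\omega_{nk}$ depend only on $u$, with $1/4\le r'\le1/2$, and \eqref{eq:shear} is a divergence-free system in $(\xi_1,\xi_2)$. By \eqref{eq:supp}, the term $(n,n)$ is active only when $r\in I_n$. A term with $n\ne k$ is active only when $r\in[0.4\tau_l,0.7\tau_l]$, where $l=\min(n,k)$. This interval lies strictly between $I_{l+1}$ and $I_l$.

\paragraph*{Step 4: The shear profiles.}
Call a function \emph{$n$-negligible} if it and its spatial derivative are $O(\lambda_n^{-A})$ in the window for every $A$. A change of variables gives
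\[
\bar R[a_n,a_k](u,x)=\int_0^1a_n\!\left(\frac{\sigma x}{1-u}\right)a_k\!\left(\frac{(1-\sigma)x}{u}\right)\mathrm d\sigma.
\]
The integrand is supported in $0.2<\sigma<0.8$. Up to terms independent of $\sigma$, its phases are $\lambda_n\log\sigma\pm\lambda_k\log(1-\sigma)$. If $n\ne k$, the larger frequency dominates, and (F3) shows that the integral is $\max(n,k)$-negligible. This includes the terms containing $e_n$ or $e_k$, since each has either a negligible coefficient or a single nonstationary phase at the larger frequency.

If $n=k$, the only critical point is $\sigma=1/2$, with the positive sign. Both cutoffs equal one for $\sigma\in[0.45,0.55]$, and the product of the two arguments is $2\sigma(1-\sigma)\xi$. Take a smooth $\chi_0$ supported in that interval and equal to one near $1/2$. By (F3), up to an $n$-negligible function,
\[
\bar R[a_n,a_n]=\tfrac12\operatorname{Re}\big(\Gamma_n\xi^{i\lambda_n}\big),\qquad
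\Gamma_n=\int\chi_0(\sigma)\{2\sigma(1-\sigma)\}^{i\lambda_n}\dd\sigma,\qquad|\Gamma_n|\asymp\lambda_n^{-1/2}.
\]
For fixed $\xi$, this main term does not depend on $u$.

These estimates show that \eqref{eq:shear} is locally Lipschitz where $r>0$. Its right side vanishes where $r\le0$. Solutions are therefore unique backward through the window: they are determined for $r>0$, then at $r=0$ by continuity, and $\xi$ is constant for $r\le0$.

Let $S_n$ be the planar backward flow from $r=1.1\tau_n$ to $r=1.1\tau_{n+1}$. It preserves area. For odd $n$, define
\[
H_n(\xi_1,\xi_2)=\big(\xi_1,\ \xi_2-d_n\cos(\lambda_n\log\xi_1+\arg\Gamma_n)\big),\qquad d_n=\tfrac12|\Gamma_n|\int\omega_{nn}\dd u,
\]
and exchange the coordinates for even $n$. While $r\in I_n$, only the term $(n,n)$ acts, and it produces $H_n$ followed by an $n$-negligible shear. During the rest of the interval, the whole field is $n$-negligible. Hence
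\begin{equation}\label{eq:SP}
S_n=P_n\circ H_n,\qquad |P_n^{-1}-\mathrm{id}|\le\lambda_n^{-2},\qquad\|\nabla P_n^{-1}\|\le2.
\end{equation}
The identity $R[\gamma_n,\gamma_n](u,r)=\tau_nR[\gamma,\gamma](u,r/\tau_n)$ shows that this factor is $O(\tau_n)$, and that it is at least $c\tau_n$ on a fixed fraction of $I_n$. Consequently,
\begin{equation}\label{eq:dn}
d_n\asymp1600^n\tau_n^2\lambda_n^{-\kappa}=16^n/\lambda_{n-1}.
\end{equation}
The displacements are summable, with sum tending to zero as $N\to\infty$. All the compositions $S_n\circ\cdots\circ S_N$ are therefore defined on a fixed neighborhood of $Q$. They converge uniformly to a map $S$, which is the backward map across the window.

\paragraph*{Step 5: The map $S$ is far from injective.}
We claim that, for large $N$,
\begin{equation}\label{eq:claim}
|Q\setminus E|\ge|Q|/8\quad\text{for every Borel set $E\subset Q$ on which $S$ is injective.}
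\end{equation}
Fix a smooth $\vartheta$ supported in $Q$, with $0\le\vartheta\le1$ and $\int\vartheta^2\ge3|Q|/4$. Set
\[
g_N=\vartheta\cos(\lambda_{N-1}\xi_2),\qquad g_{n+1}=g_n\circ S_n^{-1}.
\]
These functions are bounded by one and supported near $Q$, and we extend them by zero. Their Lipschitz constants satisfy $\Lambda_N\le C\lambda_{N-1}$ and $\Lambda_{n+1}\le2(1+Cd_n\lambda_n)\Lambda_n$. By \eqref{eq:dn}, the ratios $\lambda_n/\lambda_{n-1}$ telescope, so
\begin{equation}\label{eq:lip}
\Lambda_n\le C^{n^2}\lambda_{n-1}.
\end{equation}
Put $\ell_n=2^n/\lambda_n$. Define $\mathcal A_ng(\xi)=\int_0^1g(\xi_1+s\ell_n,\xi_2)\dd s$ for odd $n$, and use the second coordinate for even $n$. We show that
\begin{equation}\label{eq:rec}
\|\mathcal A_ng_{n+1}\|_1\le\|\mathcal A_{n-1}g_n\|_1+C2^{-n}.
\end{equation}

By symmetry, take $n$ odd. By \eqref{eq:SP} and \eqref{eq:lip}, replacing $g_{n+1}$ by $g_n\circ H_n^{-1}$ causes a uniform error of at most $C^{n^2}\lambda_n^{-1}$. Freezing the first argument of $g_n$ along the averaging segment causes an error of at most $\Lambda_n\ell_n\le C^{n^2}\lambda_n^{\kappa-1}$. Both errors are $O(2^{-n})$. Thus, near $Q$,
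\[
\mathcal A_ng_{n+1}(\xi)=\mathbb E\,g_n(\xi_1,\xi_2+d_n\cos\Theta)+O(2^{-n}),
\]
where $\Theta=\lambda_n\log(\xi_1+s\ell_n)+\arg\Gamma_n$ and $s$ is uniform on $[0,1]$. The density of $\Theta$ is monotone on its supporting interval and at most $2^{-n}$. Its periodization modulo $2\pi$ differs from the uniform density by at most its total variation as a function, which is $O(2^{-n})$. With $\nu(y)=\pi^{-1}(1-y^2)^{-1/2}$ on $(-1,1)$, we obtain
\[
\mathcal A_ng_{n+1}(\xi)=\int g_n(\xi_1,\xi_2+d_ny)\,\nu(y)\dd y+O(2^{-n}).
\]
Now $\|D_h\nu\|_1\le C|h|^{1/2}$, and $\mathcal A_{n-1}$ averages in the second coordinate. Replacing $g_n$ by $\mathcal A_{n-1}g_n$ in the integral therefore costs at most $C(\ell_{n-1}/d_n)^{1/2}\le C8^{-n/2}$. Integrating over a fixed neighborhood of $Q$ proves \eqref{eq:rec}.

Initially, $\|\mathcal A_{N-1}g_N\|_1\le C2^{-N}$, because $\lambda_{N-1}\ell_{N-1}=2^{N-1}$. Summing \eqref{eq:rec} gives $\|\mathcal A_ng_{n+1}\|_1\le C2^{-N}$ for all $n$. Since $\ell_n\to0$ and each $S_n$ preserves area, every bounded continuous $\phi$ satisfies
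\begin{equation}\label{eq:mix}
\left|\int_Q(\phi\circ S)\,g_N\right|=\lim_{n\to\infty}\left|\int\phi\,\mathcal A_ng_{n+1}\right|\le C2^{-N}\sup|\phi|.
\end{equation}
This bounds the total variation of the signed measure $S_\#(g_N\dd\xi)$. The resulting inequality therefore holds for all bounded Borel $\phi$.

Suppose that $S$ is injective on $E$. By the Lusin--Souslin theorem, there is a Borel $\phi$ with $|\phi|\le1$ and $\phi\circ S=g_N$ on $E$. Then \eqref{eq:mix} gives $\int g_N^2-2|Q\setminus E|\le C2^{-N}$. As $N\to\infty$, $\int g_N^2\to\frac12\int\vartheta^2\ge3|Q|/8$. This proves \eqref{eq:claim}.

\paragraph*{Step 6: Conclusion.}
By Steps~1, 2 and~4, each $\xi\in V$ is the position at time $u_+$ of exactly one solution. Let $\Phi_0(\xi)$ and $\Phi_1(\xi)$ be its values at times $0$ and $1$. Both maps are continuous, by uniqueness. On $[u_+,1]$ the solution stays in the open region where (F1) applies. Hence it is the only solution ending at $\Phi_1(\xi)$, and $\Phi_1$ is injective.

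Let $\mu$ be Lebesgue measure on $V$. Then
\begin{equation}\label{eq:dom}
(\Phi_1)_\#\mu\le q,\qquad(\Phi_0)_\#\mu\le p.
\end{equation}
Indeed, $\mu$ is a restriction of $\rho(u_+,x)\dd x$. The locally Lipschitz flow carries it to a measure dominated by $\rho(u,x)\dd x$ for $u_+<u<1$, and letting $u\to1$ gives the first inequality. For the second, $S$ is a uniform limit of area-preserving maps, so it carries area on $Q$ to a measure dominated by area. The same flow argument then applies from $u_-$ to $0$.

On each slice of $V$, the map $\Phi_0$ factors through $S$. By \eqref{eq:claim} and Fubini's theorem,
\begin{equation}\label{eq:final}
|V\setminus E|\ge c_0\quad\text{whenever $\Phi_0$ is injective on the Borel set $E\subset V$.}
\end{equation}

For (a), let $B$ be the $\sigma$-compact set of points of $V$ that share their image under $\Phi_0$ with another point. By \eqref{eq:final}, $|B|\ge c_0$, and \eqref{eq:dom} shows that $\Phi_0(B)$ has $p$-probability at least $c_0$. Each of its points starts two solutions with different terminal values, because $\Phi_1$ is injective.

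For (b), let $\Psi$ be an ODE generator and put
\[
E=\{\xi\in V:\Psi(\Phi_0(\xi))=\Phi_1(\xi)\}.
\]
Since $\Phi_1$ is injective, $\Phi_0$ is injective on $E$. By \eqref{eq:dom} and \eqref{eq:final}, the Borel set $\Phi_1(V\setminus E)$ has $q$-probability at least $c_0$. For almost every $z$, an equality $\Psi(z)=\Phi_1(\xi)$ forces $z=\Phi_0(\xi)$ by backward uniqueness, and hence $\xi\in E$. The set $\Phi_1(V\setminus E)$ therefore has probability zero under $\Psi_\#p$. \qed

\section{Proof of Theorem~\ref{th:exist}}

Choose $0<\alpha'<\alpha$ and $0<\beta'<\beta$ with $\alpha'+\beta'=1/2$. Let $a\in\mathcal H^\alpha$ and $b\in\mathcal H^\beta$. By \eqref{eq:diff} with $r=2$ and Plancherel's theorem,
\[
\int|\zeta|^{2\alpha'}|\widehat a(\zeta)|^2\dd\zeta<\infty.
\]
For a unit vector $e$, let $b^e(s)$ be the integral of $b$ over the hyperplane $t\cdot e=s$. Its Fourier transform is $l\mapsto\widehat b(le)$. Compact support and the Cauchy--Schwarz inequality give $\|b^e\|_2\le C$ and $\|D_hb^e\|_2\le C\|D_{he}b\|_2$, uniformly in $e$. Therefore
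\[
\sup_{|e|=1}\int_0^\infty l^{2\beta'}|\widehat b(le)|^2\dd l<\infty.
\]

By \eqref{eq:conv}, the Fourier transform of $\rho[a,b](u,\cdot)$ is $\widehat a((1-u)\zeta)\,\widehat b(u\zeta)$. Write $\zeta=\lambda e$, $k=(1-u)\lambda$ and $l=u\lambda$, so that $\mathrm dk\dd l=\lambda\dd\lambda\dd u$. Then
\begin{align*}
&\int_0^{1/2}u^{2\beta'}\|\nabla\rho[a,b](u,\cdot)\|_2^2\dd u\\
&\qquad=C\int_{|e|=1}\iint_{0<l<k}l^{2\beta'}(k+l)^{m-2\beta'}|\widehat a(ke)|^2|\widehat b(le)|^2\dd l\dd k\dd e.
\end{align*}
For $l<k$ we have $(k+l)^{m-2\beta'}\le Ck^{m-1+2\alpha'}$, so the two preceding bounds make this integral finite. Since $2\beta'<1$, the Cauchy--Schwarz inequality gives $\int_0^{1/2}\|\nabla\rho[a,b]\|_2\dd u<\infty$. The interval $[1/2,1]$ is symmetric, and \eqref{eq:conv} gives the same conclusion for $j$.

Fix a compact $E\subset K^\circ$ and a smooth cutoff $\chi$, supported in $K^\circ$, that equals one on $E$. The density $\rho[p,q]$ is bounded below on $[0,1]\times\operatorname{supp}\chi$. Thus $v=v[p,q]$ satisfies $\int_0^1\|\nabla(\chi v)\|_2\dd u<\infty$. By (F4), there is a $G\ge0$ with $\int_0^1\|G(u,\cdot)\|_2\dd u<\infty$ such that, for almost every $u$,
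\[
|v(u,x)-v(u,y)|\le|x-y|\{G(u,x)+G(u,y)\},\qquad x,y\in E.
\]

Let $X$ be the random curve given by (F2). By Lemma~\ref{lem:conf}, it is almost surely a solution, so its range is a compact subset of $K^\circ$. Let $\widetilde X$ be a conditionally independent copy given $X_0$. Both curves have the bounded one-time densities $\rho[p,q]$, and hence
\[
\int_0^1\{G(u,X_u)+G(u,\widetilde X_u)\}\dd u<\infty\quad\text{almost surely.}
\]
On the event that both curves stay in $E$, Gronwall's inequality gives $X=\widetilde X$. Exhausting $K^\circ$ by compact sets shows that $X=\widetilde X$ almost surely. The conditional law of $X$ given $X_0$ is therefore a point mass, so $X_1=\Psi(X_0)$ for a Borel map $\Psi$. This map is an ODE generator with $\Psi_\#p=q$. Conditioning on $X_1$ instead shows that $X_0$ is almost surely a function of $X_1$, so $\Psi$ is injective outside a null set. \qed

\end{document}
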